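# Universal Portfolios under Rolling CVaR Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret portfolio selection is generally regarded as incompatible with risk control. We study an investor in $n$ stocks whose realized conditional value at risk (CVaR) over every $m$ consecutive days must stay below a threshold. Assuming only bounded daily price moves, we give a deterministic strategy that never breaches this limit. After $T$ days, its regret to the best constant rebalanced portfolio subject to the same limit is $O(mn\log(2+T/m))$. We prove a matching lower bound for high confidence levels and small thresholds when $n^4\le T/m\le e^{cm}$. In every stationary and ergodic market, the same strategy attains the best growth rate of any strategy that obeys the limit. The positive results hold for all convex risk limits, whereas a value at risk limit forces linear regret on deterministic strategies.

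## 1 Introduction

Cover's universal portfolio [7] matches the wealth of the best constant rebalanced portfolio (CRP) up to a polynomial factor on every price sequence. It does not control risk. Investment mandates do, and a natural way to monitor them is to compute a risk measure from the investor's own returns over a trailing period (see, e.g., [8]). We ask whether Cover's theorem survives such a mandate.

The classical evidence is negative. Risk-adjusted criteria [9] and constraints averaged over the entire horizon [17] both rule out vanishing regret against an adversary. For this reason, Uziel and El-Yaniv [20] studied CVaR constraints in stationary and ergodic markets, in the tradition of [2, 11]. Their guarantees on growth and on risk are asymptotic. They closed by asking for finite-sample guarantees that do not depend on doubtful modeling assumptions.

Later work provides parts of an answer. Chen et al. [6] control whole-horizon CVaR on adversarial data up to $O(T^{-1/2})$, with no guarantee on wealth. Yeh et al. [21] add regret $O(\sqrt T(1+v))$ against decisions whose loss exceeds the threshold on at most $v$ days. A portfolio operating at its CVaR limit, however, typically exceeds the threshold on a constant fraction of days. Liakopoulos et al. [15] introduced benchmarks that satisfy additive constraints on sliding windows, and constraints with memory are treated in [1]. Both allow violations and have regret polynomial in $T$. In linear control, Li et al. [14] satisfy affine constraints exactly with regret $\tilde O(\sqrt T)$.

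We show that a rolling limit can be obeyed exactly, on every day of every market sequence, with logarithmic regret. Our strategy, the *Reserve-Adjusted Mixture* (RAM), takes any family of strategies $H$ that obey a convex limit with window $m$, and any prior $\pi$ over them. It obeys the same limit, and its wealth satisfies

$$R_T(\mathrm{RAM})\ \ge\ \Big(\int R_T(H)^p\,d\pi(H)\Big)^{1/p}\qquad\text{for all }T,$$

where $p$ is of order $1/m$ for CVaR. Cover's unconstrained mixture corresponds to $p=1$. This inequality gives both the regret bound and growth optimality in ergodic markets. Our lower bound shows that the order of $p$ is optimal. It also locates the boundary of the classical impossibility: average regret can vanish exactly when $m=o(T)$.

Several ingredients are known. We use exponential weights for exp-concave losses [13, 12], the volume argument of [5], and the ergodic arguments of [2, 3]. Tightening a constraint to absorb errors appears in [16, 14]. Measuring a learner's movement through the data, to obtain logarithmic regret with memory, appears in [19]. The new mechanism is a cash reserve sized by the disagreement among the experts, together with a rule that postpones learning until the reserve is large enough. The gain from diversification pays for the whole reserve.

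## 2 Online Portfolio Selection with Leverage

We use a market with $n$ stocks, short selling and leverage, as in [20], and measure all values in units of the cash account. If $\mathbf X_t$ is the vector of relative prices on day $t$ and $r$ is the daily interest rate, the *market vector* is $\mathbf y_t\triangleq \mathbf X_t/(1+r)-\mathbf 1$. Our only standing assumption on the market is that

$$\mathbf y_t\in[-B,B]^n .$$

A day with $\mathbf y_t=0$ is called *flat*.

A *portfolio* is an element of $\mathcal B\triangleq\{\mathbf b\in\mathbb R^n:\|\mathbf b\|_1\le L\}$, with the remaining wealth held or borrowed in cash. Thus $\mathbf b=0$ means holding only cash. To exclude bankruptcy, we assume $\beta\triangleq LB<1$.

A *strategy* $\mathbf S$ chooses $\mathbf b_t\in\mathcal B$ as a Borel function of $\mathbf y_1,\dots,\mathbf y_{t-1}$. Its daily return, wealth and average growth rate are

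$$z_t\triangleq\langle \mathbf b_t,\mathbf y_t\rangle\in[-\beta,\beta],\qquad R_T(\mathbf S)\triangleq\prod_{t=1}^T(1+z_t),\qquad W_T(\mathbf S)\triangleq\frac1T\log R_T(\mathbf S).$$

We set $z_t=0$ for $t\le0$. Throughout, we write

$$f(z)\triangleq\log(1+z),\qquad G\triangleq\frac1{1-\beta},\qquad M\triangleq-\log(1-\beta).$$

The *loss* on day $t$ is $-f(z_t)\le M$. On $[-\beta,\beta]$, the function $f$ is $G$-Lipschitz and $f''\le-1/4$. Concavity bounds the cost of moving a fraction $\sigma\in[0,1]$ of a portfolio into cash:

$$f((1-\sigma)z)\ge(1-\sigma)f(z)\ge f(z)-\sigma\beta. \tag{1}$$

## 3 Introducing a Risk Limit

A *window* of a return sequence is a vector $(z_{t-m+1},\dots,z_t)$. For $z\in\mathbb R^m$, let $\|z\|\triangleq(\frac1m\sum_i z_i^2)^{1/2}$. As in [4], we describe a risk limit by the outcomes it accepts.

**Definition 1 (Convex limit).** A *convex limit* with window $m$ and margin $\kappa\in(0,\beta]$ is a closed convex set $\mathcal A\subseteq\mathbb R^m$ that contains $\{z:\|z\|\le\kappa\}$.

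For our main example, let $k\triangleq(1-\alpha)m$ be a positive integer. The realized CVaR of a window is the average of its $k$ largest losses:

$$\mathrm{CVaR}_\alpha(z)\triangleq\max_{|J|=k}\frac1k\sum_{i\in J}\big(-f(z_i)\big).$$

Extend $f$ below $-\beta$ by its tangent line. Then $\mathrm{CVaR}_\alpha$ is convex on $\mathbb R^m$, and Cauchy–Schwarz gives $\mathrm{CVaR}_\alpha(z)\le G\|z\|/\sqrt{1-\alpha}$. Hence, for $\gamma>0$, the *CVaR limit* $\{z:\mathrm{CVaR}_\alpha(z)\le\gamma\}$ has margin

$$\kappa=\min\{\beta,\ \gamma(1-\beta)\sqrt{1-\alpha}\},$$

which does not depend on $m$. Definition 1 also covers positive caps on volatility, on drawdown within the window and on the CVaR of overlapping multi-day losses, as well as any finite combination of these.

**Definition 2 (Compliant strategy).** A strategy is *compliant* if, on every market sequence, all its windows lie in $\mathcal A$.

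Compliance can be tested before trading. Given past returns $z_1,\dots,z_{t-1}$, a portfolio $\mathbf b$ *passes the check* if, for every $\mathbf y\in[-B,B]^n$, all windows of

$$z_1,\dots,z_{t-1},\ \langle\mathbf b,\mathbf y\rangle,\ 0,\ 0,\dots \tag{2}$$

lie in $\mathcal A$. Since the market may turn flat at any time, a strategy is compliant exactly when it always passes the check. The *stopped version* of a strategy follows it until it first fails the check, and holds cash from that day on. Stopped strategies are compliant.

Let $\mathcal B_T$ be the set of CRPs that pass the check on days $1,\dots,T$ of the realized market sequence. Define

$$\mathrm{Reg}_T(\mathbf S)\triangleq\sup_{\mathbf b\in\mathcal B_T}\log R_T(\mathbf b)-\log R_T(\mathbf S).$$

The investor and the benchmark are thus held to the same rule. For CVaR, the check reserves room for one bad day. In particular, $\mathcal B_T$ contains every CRP whose $k$ largest losses in each window, with gains counted as zero, average at most $\gamma-M/k$.

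Some check on the benchmark is necessary in general. If $k\gamma<M$ and all stocks rise by $B$ every day, a fully leveraged long CRP never loses. Yet every compliant strategy must keep $B\|\mathbf b_t\|_1\le1-e^{-k\gamma}<\beta$.

## 4 Optimal Growth and Unavoidable Regret

We first bound what a compliant strategy can achieve. Suppose that $(\mathbf y_t)_{t\in\mathbb Z}$ is stationary and ergodic. An *informed* strategy may also depend, in a Borel manner, on the infinite past $\mathbf y_{-\infty}^0$, and must be compliant for each value of that past. Define

$$V_N\triangleq\sup_{\mathbf S\text{ informed}}\mathbb E\log R_N(\mathbf S),\qquad \mathcal W^*\triangleq\sup_{N\ge1}\frac{V_N}{N+m}.$$

**Theorem 1 (Optimality of $\mathcal W^*$).** *For every convex limit and every stationary and ergodic market, each compliant strategy satisfies $\limsup_{T\to\infty}W_T(\mathbf S)\le\mathcal W^*$ almost surely.*

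This value differs from that of [20], where a long-run average of conditional CVaRs is constrained. With long windows, it is asymptotically at least as good as a constraint on the stationary distribution of losses. For a random variable $Z$, recall that $\mathrm{CVaR}_\alpha(Z)=\min_c\{c+\mathbb E(Z-c)^+/(1-\alpha)\}$, with the minimum attained at an $\alpha$-quantile [18].

**Proposition 1.** *Let $\mathbf b(\cdot)\in\mathcal B$ be a Borel function of the infinite past, with loss $\omega=-f(\langle\mathbf b(\mathbf y_{-\infty}^0),\mathbf y_1\rangle)$. If $\mathrm{CVaR}_\alpha(\omega^+)\le\gamma$, then the values $\mathcal W^*_m$ of the CVaR limits with window $m$ satisfy $\liminf_{m\to\infty}\mathcal W^*_m\ge-\mathbb E\omega$.*

On arbitrary sequences, the window length multiplies the regret.

**Theorem 2 (Lower bound).** *Fix $\alpha\in[0.9,1)$ and $0<\gamma\le\beta/4$. There are $c,m_0>0$, depending only on $\alpha,\beta,\gamma$, with the following property. Let $m\ge m_0$, and let $d,N$ be positive integers with*

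$$2d+1\le n,\qquad d^4\le N\le\min\{T/m,\ e^{cm}\}.$$

*Then every strategy compliant with the CVaR limit has $\mathrm{Reg}_T\ge c\,m\,d\log(2N)$ on some market sequence.*

Convexity cannot be dropped from Definition 1. The *value at risk (VaR) limit* accepts a window when at most $k$ of its losses exceed $\gamma$. Compliance and regret are defined for it as above.

**Proposition 2.** *Let $n\ge2$, $\alpha\ge0.9$, $k\ge3$ and $0<\gamma\le\beta/10$. Every deterministic strategy compliant with the VaR limit has, on some market sequence, $\mathrm{Reg}_T\ge\beta T/25$ for all multiples $T$ of $m$.*

## 5 The Reserve-Adjusted Mixture Investment Strategy

Let $\{H\}$ be a jointly measurable family of compliant strategies, called *experts*, with prior $\pi$. Write $\mathbf b_t(H)$ and $z_t(H)$ for their portfolios and returns.

By convexity, averaging the experts' portfolios with fixed weights gives a compliant strategy. Learning requires changing the weights, and this can breach the limit. An investor may spend her risk budget following one expert and then move to another who has not yet spent his.

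RAM divides time into *blocks* $I_j=\{(j-1)m+1,\dots,jm\}$. In block $j$, it keeps a fraction $\sigma_j$ of its wealth as a cash reserve. Its parameters are

$$\eta\triangleq\frac{\kappa^2(1-\beta)^2}{2000\,\beta^2},\qquad p\triangleq\frac\eta m,\qquad \lambda\triangleq1-\frac{\kappa}{3\beta},\qquad \nu\triangleq\frac{39\,\eta G}{\kappa}. \tag{3}$$

> **Algorithm 1: Reserve-Adjusted Mixture (RAM)**
>
> **Input:** experts $\{H\}$, prior $\pi$, and $m,\kappa,\beta$.
>
> Set $q\leftarrow\pi$, $\sigma_1\leftarrow0$ and $i\leftarrow1$.
>
> **For** $j=1,2,\dots$
>
> 1. On each day $t\in I_j$, play $\mathbf b_t=(1-\sigma_j)\,\mathbb E_{H\sim q}\,\mathbf b_t(H)$.
> 2. Compute the disagreement $v_j=\frac1m\sum_{t\in I_j}\mathrm{Var}_{H\sim q}\,z_t(H)$.
> 3. Set $\sigma_{j+1}=\lambda\sigma_j+\nu v_j$.
> 4. If $j>i$ and $v_j\le4v_{j-1}$, set $dq\propto R_{jm}(H)^p\,d\pi$ and $i\leftarrow j+1$.
>
> **End For**

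**Theorem 3 (Compliant aggregation).** *For every convex limit, every family of compliant experts and every prior, RAM is compliant. On every market sequence and for every $T$,*

$$R_T(\mathrm{RAM})\ge\Big(\int R_T(H)^p\,d\pi(H)\Big)^{1/p}.$$

For a uniform prior on $K$ experts, the regret to the best of them is therefore at most $(m/\eta)\log K$ at all times. The algorithm uses $\mathcal A$ only through $m$ and $\kappa$. It thus obeys, simultaneously, every limit with these parameters that all its experts obey.

The proof compares two quantities. Averaging the experts earns at least $mv_j/8$ more log-wealth in block $j$ than the average expert earns. A weight update changes the mixture's returns on that block by a covariance, which is also of second order in the experts' differences. For small $\eta$, the first quantity pays for a reserve that absorbs the second.

The obstacle is that the reserve must be in place before the disagreement is observed. Step 4 therefore postpones the update when disagreement rises sharply. During a postponement the disagreements grow geometrically, so the whole delayed update is controlled by its last two blocks.

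**Theorem 4 (Universality).** *For every convex limit, there are experts and a prior for which RAM is compliant and has both of the following properties.*

*(a) On every market sequence and for every $T$,*

$$\mathrm{Reg}_T(\mathrm{RAM})\le\frac{mn}{\eta}\log\Big(\frac{2\beta}{\kappa}\Big(1+\frac Tm\Big)\Big)+2\beta Gm.$$

*(b) In every stationary and ergodic market, $W_T(\mathrm{RAM})\to\mathcal W^*$ almost surely.*

For $\alpha,\beta,\gamma$ as in Theorem 2, $n\ge3$ and $m\ge m_0$, the minimax regret under the CVaR limit is therefore

$$\Theta\big(mn\log(T/m)\big)\qquad\text{whenever } n^4\le T/m\le e^{cm}.$$

Taking $d=N=1$ in Theorem 2 gives regret at least $cm$ for all $T\ge m$. Hence, for fixed $n\ge3$ and $m\le T$, regret $o(T)$ is attainable if and only if $m=o(T)$. All proofs are given in the supplementary material below.

## 6 Concluding Remarks

A rolling CVaR limit is compatible with finite-sample wealth guarantees that need no stochastic model. In the range of Theorem 2, it turns Cover's regret $n\log T$ into $mn\log(T/m)$. In ergodic markets, ignorance of the law costs nothing in growth rate, even though the limit must hold from the first day.

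Several questions remain. The constant $1/\eta$ is large, and we have not determined the optimal dependence on $\alpha$ and $\gamma$. Our lower bound stops growing once $T/m$ exceeds $e^{cm}$. With finitely many experts, RAM takes time linear in their number, but we make no running-time claim for the infinite family in Theorem 4 and have not evaluated the strategy empirically.

---

# Supplementary Material

## A Proof of Theorem 3

The first lemma describes what a reserve can absorb.

**Lemma 1.** *Let $z$ be a window of a compliant strategy, and obtain $z^-$ by replacing a final segment of $z$ with zeros. Suppose that $\sigma,\sigma'\in[0,1]$, $\sigma'\ge\lambda\sigma$ and $\|\Delta\|\le\kappa\sigma/3$. Then*

$$(1-\sigma)(z^-+\Delta)+(1-\sigma')(z-z^-)\in\mathcal A.$$

*Proof.* The vector $z^-$ is a window of the same strategy on a market that turns flat, so $z^-\in\mathcal A$. The displayed vector equals

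$$(1-\sigma')z+(\sigma'-\lambda\sigma)z^-+e,\qquad e=(1-\sigma)\Delta-(1-\lambda)\sigma z^-.$$

Since $\|z^-\|\le\beta$ and $\lambda\ge2/3$, we have $\|e\|\le2\kappa\sigma/3\le\lambda\sigma\kappa$. Thus $e=\lambda\sigma w$ for some $w\in\mathcal A$, and the vector is a convex combination of $z$, $z^-$ and $w$. ∎

From (3),

$$\eta G^2\le\frac1{2000},\qquad \frac{\beta\nu}{1-\lambda}=\frac{117(1-\beta)}{2000}\le\frac1{16}.$$

Since $v_j\le\beta^2$, Step 3 gives $0\le\sigma_j\le\beta/16$, so RAM's portfolios lie in $\mathcal B$. Summing the same recursion gives, for every $J$,

$$\beta\sum_{j\le J}\sigma_j\le\frac1{16}\sum_{j\le J}v_j. \tag{4}$$

An *epoch* is the sequence of blocks played with one setting of the weights. Let $\bar z_t=\mathbb E_q z_t(H)$, where $q$ denotes the weights in use on day $t$. Consider a completed epoch with blocks $i,\dots,j$, weights $q$, and updated weights $q'$. Put

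$$Z_l(H)=\frac1m\sum_{t\in I_l}\big(f(z_t(H))-f(\bar z_t)\big),\qquad Z=\sum_{l=i}^jZ_l.$$

Then $dq'/dq=e^{\eta Z}/\mathbb E_qe^{\eta Z}$.

**Lemma 2.** *In every completed epoch,*

$$\log\mathbb E_qe^{\eta Z}\le-\frac\eta{16}\sum_{l=i}^jv_l, \tag{5}$$

$$\big\|\big(\mathbb E_{q'}z_t(H)-\bar z_t\big)_{t\in I_j}\big\|\le\frac{\kappa\sigma_j}3. \tag{6}$$

*Proof.* Write $\|\cdot\|_q$ for the $L^2(q)$ norm. The Lipschitz and curvature bounds on $f$ give

$$|Z_l|\le2G,\qquad \|Z_l\|_q\le G\sqrt{v_l},\qquad \mathbb E_qZ_l\le-v_l/8.$$

The epoch has at least two blocks. Set $v=v_{j-1}$. By Step 4, $v_j\le4v$, and $v_l>4v_{l-1}$ for $i<l<j$. Hence

$$\sqrt{v_{j-s}}\le2^{1-s}\sqrt v\qquad(0\le s\le j-i),$$

and so $\|Z\|_q\le4G\sqrt v$. Now write

$$D\triangleq e^{\eta Z}-1=\sum_{l=i}^j(e^{\eta Z_l}-1)\,e^{\eta(Z_{l+1}+\dots+Z_j)}.$$

Using $|e^x-1|\le|x|e^{|x|}$ and $e^{2\eta G}\le6/5$, we obtain

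$$\|D\|_q\le\eta G\sqrt v\sum_{s\ge0}2^{1-s}(6/5)^{s+1}=6\eta G\sqrt v. \tag{7}$$

For all real $x$, $e^x-1\le x+x(e^x-1)$. Therefore

$$\log\mathbb E_qe^{\eta Z}\le\mathbb E_qD\le\eta\,\mathbb E_qZ+\eta\|Z\|_q\|D\|_q\le-\frac\eta8\sum_{l=i}^jv_l+24\eta^2G^2v.$$

Since $24\eta G^2\le1/16$, this proves (5).

By (7), $\mathbb E_qe^{\eta Z}\ge1-6\eta G\ge12/13$. For $t\in I_j$, Cauchy–Schwarz gives

$$|\mathbb E_{q'}z_t(H)-\bar z_t|=\frac{|\mathbb E_q[D\,(z_t(H)-\bar z_t)]|}{\mathbb E_qe^{\eta Z}}\le\frac{13}2\eta G\sqrt{v\,\mathrm{Var}_q z_t(H)}.$$

The left side of (6) is thus at most $\frac{13}2\eta G\sqrt{v\,v_j}\le13\eta Gv=\kappa\nu v/3$. Finally, $\sigma_j\ge\nu v_{j-1}=\nu v$. ∎

**Compliance.** A window ending in block 1 is a window of the fixed $\pi$-mixture, so it lies in $\mathcal A$.

Consider a window ending in block $j+1$, and let $q'$ be the weights used in that block. Regard $q'$ as a fixed measure, and let $z$ be the corresponding window of the compliant strategy that always plays $\mathbb E_{q'}\mathbf b_t(H)$. Let $z^-$ keep the entries in $I_j$. On those entries set $\Delta_t=\bar z_t-\mathbb E_{q'}z_t(H)$, and set $\Delta_t=0$ elsewhere. RAM's window is

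$$(1-\sigma_j)(z^-+\Delta)+(1-\sigma_{j+1})(z-z^-).$$

If no update followed block $j$, then $\Delta=0$. Otherwise, (6) gives $\|\Delta\|\le\kappa\sigma_j/3$. Since $\sigma_{j+1}\ge\lambda\sigma_j$, Lemma 1 applies.

**Wealth.** Fix $T$ and make all later days flat, which changes no strategy's wealth. A flat block has zero disagreement, so the epoch containing day $T$ ends with some block $J$.

Let $\bar R_t=\prod_{s\le t}(1+\bar z_s)$. Each epoch multiplies the potential $\int(R_t(H)/\bar R_t)^p\,d\pi$ by $\mathbb E_qe^{\eta Z}$. Summing (5) over the epochs and dividing by $p=\eta/m$ gives

$$\frac1p\log\int R_T(H)^p\,d\pi\le\log\bar R_T-\frac m{16}\sum_{j\le J}v_j.$$

By (1) and (4),

$$\log R_T(\mathrm{RAM})\ge\log\bar R_T-m\beta\sum_{j\le J}\sigma_j\ge\log\bar R_T-\frac m{16}\sum_{j\le J}v_j.$$

Together, these inequalities prove the theorem. ∎

## B Proof of Theorem 1

We work on the canonical sequence space with shift $\tau$. Fix $N$, and let

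$$\Phi=\operatorname*{ess\,sup}_{\mathbf S'\text{ informed}}\mathbb E[\log R_N(\mathbf S')\mid\mathbf y_{-\infty}^0].$$

Choosing between two informed strategies according to $\mathbf y_{-\infty}^0$ gives another informed strategy. The family is therefore closed under pairwise maxima, and $\Phi$ is the limit of an increasing sequence from it. Hence $\mathbb E\Phi=V_N$.

Let $\mathbf S$ be compliant and let $s\ge0$. Consider the strategy that holds cash through day $s$ and plays $(1-\lambda^j)\mathbf b_t$ during the $j$th period of $m$ days after $s$. It is compliant by Lemma 1, applied with $\Delta=0$, $\sigma=\lambda^j$ and $\sigma'=\lambda^{j+1}$ for $j\ge0$. By (1), over days $s+1,\dots,s+N$ it earns at most $C_0\triangleq m\beta/(1-\lambda)$ less log-wealth than $\mathbf S$.

After time is shifted by $s$, this is an informed strategy. With $U_s=\sum_{t=s+1}^{s+N}f(z_t)$, stationarity therefore gives

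$$\mathbb E[U_s\mid\mathbf y_{-\infty}^s]\le\Phi\circ\tau^s+C_0\quad\text{a.s.}$$

Along each residue class of $s$ modulo $N$, the variables $U_s-\mathbb E[U_s\mid\mathbf y_{-\infty}^s]$ are bounded martingale differences. Their averages thus tend to zero almost surely. Also, $\sum_{s<T}U_s=N\log R_T(\mathbf S)+O(N^2)$. The ergodic theorem now yields

$$\limsup_{T\to\infty}W_T(\mathbf S)\le\frac{V_N+C_0}N\le\frac{(N+m)\mathcal W^*+C_0}N\quad\text{a.s.}$$

Let $N\to\infty$. ∎

## C Proof of Theorem 4

We use two families of experts, each with prior mass $1/2$.

**Part (a).** The first family consists of the stopped CRPs, with the uniform distribution on $\mathcal B$. Passing the check is a closed condition, so this family is jointly measurable.

Fix $\mathbf b^*\in\mathcal B_T$ and $\epsilon\in(0,1]$, and consider

$$\mathcal C=(1-\epsilon)\mathbf b^*+\epsilon(\kappa/\beta)\mathcal B\subseteq\mathcal B.$$

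For $\mathbf b\in\mathcal C$ and $t\le T$, each window in (2) has the form $(1-\epsilon)z+\epsilon w$. Here $z\in\mathcal A$ is the corresponding window for $\mathbf b^*$, and $|w_i|\le\kappa$ for all $i$. Hence $\mathbf b$ is not stopped by day $T$.

The returns of $\mathbf b$ differ from those of $\mathbf b^*$ by at most $2\epsilon\beta$, and $\mathcal C$ has prior mass $\frac12(\epsilon\kappa/\beta)^n$. Theorem 3 gives

$$\mathrm{Reg}_T\le\frac np\log\frac{2\beta}{\epsilon\kappa}+2\beta G\epsilon T. \tag{8}$$

Taking $\epsilon=m/(m+T)$ proves (a).

**Part (b).** For $N,l\ge1$, a *plan* is a tuple $\phi=(\phi_1,\dots,\phi_N)$ of continuous maps

$$\phi_t:([-B,B]^n)^{l+t-1}\to\mathcal B,$$

each taken from a fixed countable, uniformly dense set of such maps. To *run the plan after day $s$* is to play $\phi_t(\mathbf y_{s-l+1}^{s+t-1})$ on day $s+t$ for $t\le N$. The run moves to cash at its first failed check, where returns up to day $s$ are taken to be zero.

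For each plan and each offset $0\le o<N+m$, include an expert that runs the plan after each of the days $l+o+i(N+m)$, $i\ge0$, and otherwise holds cash. No window meets two runs, so this expert is compliant. Give each of these countably many experts positive mass.

Let $\Gamma_\phi\circ\tau^s$ be the log-wealth earned by running $\phi$ after day $s$. Then

$$\sum_{o=0}^{N+m-1}\log R_T(\phi,o)=\sum_{s=l}^T\Gamma_\phi\circ\tau^s+O(1).$$

At each time, the best offset does at least as well as the average offset. Theorem 3 and the ergodic theorem give, almost surely for all plans,

$$\liminf_{T\to\infty}W_T(\mathrm{RAM})\ge\frac{\mathbb E\Gamma_\phi}{N+m}. \tag{9}$$

Fix an informed strategy $\mathbf S$ with portfolios $\mathbf b_t$, a length $N$ and $\epsilon\in(0,1)$. Continuous functions of finitely many coordinates are dense in $L^1$, and Euclidean projection onto $\mathcal B$ preserves such approximations. So there is a plan that, when run after day 0, satisfies

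$$B\,\|\phi_t-(1-\epsilon)\mathbf b_t\|_1\le\epsilon\kappa\quad\text{for all }t\le N$$

with probability at least $1-\epsilon$. On this event, each window in (2) again has the form $(1-\epsilon)z+\epsilon w$ with $z\in\mathcal A$ and $\|w\|\le\kappa$. The plan is therefore not stopped, and

$$\mathbb E\Gamma_\phi\ge\mathbb E\log R_N(\mathbf S)-2\epsilon N(\beta G+M).$$

It follows that the supremum of the right side of (9) is at least $\mathcal W^*$. Theorem 1 bounds the limit superior. ∎

## D Proof of Theorem 2

We construct a random market on which every compliant strategy has large expected regret. In each round, the investor must divide her risk budget between one opportunity and a second that may never arrive.

Below, $c,c_1,C$ are positive constants depending only on $\alpha,\beta,\gamma$. The values of $c$ and $C$ may change from line to line.

**Step 1: the allocation problem.** Set

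$$h=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad \gamma'=\frac{k\gamma-M}{2h},\qquad K=\Big\lceil\frac{1+\beta}{1-\beta}\Big\rceil.$$

For large $m$, we have $h\ge cm$, $\gamma'\in[0.9\gamma,1.1\gamma]$ and $m/2+K+k\le m$. On $(-\log2,\infty)$, define

$$g(\ell)=2\log(2-e^{-\ell})-\ell,\qquad\text{so that}\qquad g'(\ell)=\frac2{2e^\ell-1}-1.$$

This function is concave. On $[0,0.35]$, it satisfies $0.08\le g'\le1$ and $-4\le g''\le-1$. For $0\le u\le\gamma/4$, both $\gamma'+u$ and $\gamma'-u$ lie in $(0,0.35)$. Define

$$F(u,\theta)=g(\gamma'+u)+\theta g(\gamma'-u),\qquad Q(u)=\frac{g'(\gamma'+u)}{g'(\gamma'-u)},\qquad U=\Big[\frac\gamma8,\ \frac\gamma8+\frac\gamma{8d}\Big].$$

We have $Q(0)=1$ and $-C\le Q'\le-c$ on $[0,\gamma/4]$. Thus $Q(U)$ is an interval of length at least $c/d$ contained in $[c,1-c]$. Let $u(\cdot)$ be the inverse of $Q$. Since $\partial_uF(u(\theta),\theta)=0$ and $\partial_u^2F\le-1$,

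$$F(u(\theta),\theta)-F(u(\theta'),\theta)\ge c(\theta-\theta')^2\qquad\text{for }\theta,\theta'\in Q(U). \tag{10}$$

**Step 2: the market.** Label $2d+1$ of the stocks $0,1^+,1^-,\dots,d^+,d^-$. Put

$$a(\ell)=1-e^{-\ell},\qquad a^\pm=\min_{u\in U}a(\gamma'\pm u),\qquad \mathbf y^{i,\pm}=\frac{a^\pm}L\mathbf 1+\frac B2\mathbf e_{i^\pm}.$$

Since $0<a^\pm\le1.35\gamma\le\beta/2$, these vectors lie in $[0,B]^n$.

Draw $\theta_1,\dots,\theta_d$ independently from the squared-cosine density on $Q(U)$ that vanishes at the endpoints. Its Fisher information is $4\pi^2/|Q(U)|^2\le Cd^2$.

There are $J=\lceil N/2\rceil$ *rounds*, occupying blocks $I_1,I_3,\dots,I_{2J-1}$, so all of them end by day $T$. The rounds use the indices $i=1,\dots,d$ cyclically. A round with index $i$ has three phases.

1. Independently on each day, the market vector is $\mathbf y^{i,+}$ with probability $2/3$ and $-\mathbf y^{i,+}$ (a *down day*) with probability $1/3$. The phase ends with the $h$th down day.
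2. A coin $\xi\sim\mathrm{Bernoulli}(\theta_i)$ is tossed. If $\xi=1$, the first phase is repeated with $\mathbf y^{i,-}$. Otherwise this phase is skipped.
3. For $K$ days, the market vector is $B\mathbf 1$.

All other days are flat. If the first two phases have not finished within $\lfloor m/2\rfloor$ days, the round is *aborted*: the rest of its block is flat, and there is no third phase. For the analysis, we complete the first two phases of an aborted round on fictitious days, during which the investor holds cash. Since $2h\le m/10$, Hoeffding's inequality bounds the probability of an abort by $e^{-c_1m}$.

**Step 3: the benchmark.** Define a long portfolio $\mathbf b^*$ by

$$b^*_{i^\pm}=\frac2B\Big(a\big(\gamma'\pm u(\theta_i)\big)-a^\pm\Big)\in\Big[0,\frac L{16d}\Big],$$

and choose $b^*_0$ so that the weights sum to $L$. Then $\langle\mathbf b^*,\mathbf y^{i,\pm}\rangle=a(\gamma'\pm u(\theta_i))$.

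The positive losses of $\mathbf b^*$ in any round total at most $2h\gamma'=k\gamma-M$. No window meets two rounds, so $\mathbf b^*\in\mathcal B_T$ always. An abort removes at most $6h+K$ days in conditional expectation. Hence, given $\theta_i$, the expected log-wealth that $\mathbf b^*$ earns in a round is at least

$$hF(u(\theta_i),\theta_i)+K\log(1+\beta)-Cme^{-c_1m}. \tag{11}$$

**Step 4: the investor.** Condition on all signs and coins of the earlier rounds. Let $\hat\theta\in Q(U)$ be the conditional mean of $\theta_i$, and let $\hat u=u(\hat\theta)$. We claim that the investor's expected log-wealth in the round is at most

$$hF(\hat u,\hat\theta)+K\log(1+\beta). \tag{12}$$

On a day of the first two phases, let $\ell_t$ be the loss she will suffer if the day is down, with $\ell_t=0$ on fictitious days. Her conditional expected gain on that day is

$$\tfrac23\log(2-e^{-\ell_t})-\tfrac13\ell_t=\tfrac13g(\ell_t).$$

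This is also the conditional expectation of $g(\ell_t)\mathbf 1\{t\text{ is down}\}$. The phases have finite expected length, so her expected gain over them is $\mathbb E\sum_{t\text{ down}}g(\ell_t)$.

Let $s\in[0,M]$ be the largest positive loss that one of her third-phase portfolios would suffer under the market vector $-B\mathbf 1$. Set $s=0$ if there is no such loss or if the round is aborted. Compliance implies

$$\sum_{t\text{ down}}\ell_t+s\le k\gamma. \tag{13}$$

To see this when $s>0$, reverse the market on the day that attains $s$, and take the window ending on that day. It contains this day, the at most $2h\le k-1$ down days, and at least $k$ flat days preceding the round. The left side of (13) is therefore a sum of $k$ losses in one window. When $s=0$, use the window ending on the last non-flat day of the round.

By concavity of $s\mapsto\log(2-e^{-s})$, whose slope at $M$ is $(1-\beta)/(1+\beta)\ge1/K$, her third-phase gain is at most

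$$K\log(2-e^{-s})\le K\log(1+\beta)-(M-s). \tag{14}$$

Let $\mu=g'(\gamma'-\hat u)\in(0,1]$, so that $g'(\gamma'+\hat u)=\hat\theta\mu$. Let $X^+$ be the sum of $\ell_t-(\gamma'+\hat u)$ over the down days of phase 1. Let $X^-$ be the sum of $\ell_t-(\gamma'-\hat u)$ over those of phase 2. Bounding $g$ by its tangents gives

$$\sum_{t\text{ down}}g(\ell_t)\le hF(\hat u,\xi)+\mu(\hat\theta X^++\xi X^-).$$

Under our conditioning, $\xi$ has mean $\hat\theta$ and is independent of $X^+$. Thus $\mathbb E[\hat\theta X^+]=\mathbb E[\xi X^+]$. When $\xi=1$, (13) gives $X^++X^-\le M-s$. Hence

$$\mathbb E\sum_{t\text{ down}}g(\ell_t)\le hF(\hat u,\hat\theta)+\mathbb E(M-s).$$

Adding the expectation of (14) proves (12).

**Step 5: summation.** The function $F$ is affine in $\theta$. By (10), (11) and (12), the expected regret to $\mathbf b^*$ in the round is therefore at least

$$cm\,\mathbb E(\theta_i-\hat\theta)^2-Cme^{-c_1m}.$$

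If $j$ earlier rounds used index $i$, then $\hat\theta$ is a function of their $j$ coins.

We apply the van Trees inequality [10]. For a $C^1$ prior density on a compact subinterval of $(0,1)$ that vanishes at the endpoints and has Fisher information $I_0$, every estimator based on $j$ Bernoulli$(\theta)$ observations satisfies

$$\mathbb E(\theta-\hat\theta)^2\ge\Big(j\,\mathbb E\frac1{\theta(1-\theta)}+I_0\Big)^{-1}.$$

Here the right side is at least $c/(j+d^2)$.

Since $N\ge d^4$, we have $J\ge d$, and each index is used at least $\lfloor J/d\rfloor\ge N/(4d)$ times. Summing over the rounds gives

$$\mathbb E\,\mathrm{Reg}_T\ge cmd\log\Big(1+\frac N{4d^3}\Big)-CNme^{-c_1m}.$$

As $N/d^3\ge N^{1/4}$, the first term is at least $cmd\log(2N)$. For $N\le e^{c_1m/2}$ and large $m$, the second term is at most half of the first. ∎

**The exponent in Theorem 3.** Suppose that, for this CVaR limit and $n=3$, the conclusion of Theorem 3 could be achieved with some exponent $p>0$. Then (8) would hold with that exponent. Take $T=m$ and a sufficiently small constant $\epsilon$, and compare with Theorem 2 for $d=N=1$. This gives $p\le C/m$.

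## E Proofs of the Propositions

**Proof of Proposition 1.** Let $\omega_t$ be the stationary losses of the given rule. Choose $c\ge0$ such that $\mu\triangleq\mathbb E(\omega^+-c)^+$ satisfies $c+\mu/(1-\alpha)\le\gamma$. Fix an integer $K$ and $\epsilon\in(0,1)$. By the ergodic theorem, almost surely,

$$\max_{t\le Km}\Big|\sum_{s=1}^t(\omega_s^+-c)^+-t\mu\Big|=o(m).$$

Hence, uniformly over windows ending by day $Km$, any $k$ of the values $\omega_t^+$ with $t\ge1$ sum to at most $kc+m\mu+o(m)\le k\gamma+o(m)$.

Scale the rule by $1-\epsilon$. By (1), its losses are at most $(1-\epsilon)\omega_t$. With probability tending to one, the corresponding sums are then at most $k\gamma-M$, so the scaled rule passes all checks through day $Km$. Its stopped version is an informed strategy, which gives

$$\liminf_{m\to\infty}\mathcal W^*_m\ge\frac K{K+1}(1-\epsilon)(-\mathbb E\omega).$$

Let $K\to\infty$ and $\epsilon\to0$. ∎

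**Proof of Proposition 2.** Call a stock in $\{1,2\}$ *open* if it fell on at most $k-2$ of the preceding $m-1$ days. On each day, choose an open stock and keep all other stocks flat. If a fall of $B/2$ in this stock would give the investor a loss above $\gamma$, let it fall by $B/2$. Otherwise, let it rise by $B/2$.

Every fall gives the investor a loss above $\gamma$, so any $m$ consecutive days contain at most $k$ falls. Since $k<2(k-1)$, an open stock always exists. The investor gains at most $\gamma$ in log-wealth on each day.

Each stock falls at most $k-1$ times in any window. Thus $L\mathbf e_1$ and $L\mathbf e_2$ pass every check. If $m$ divides $T$, there are at most $T/10$ falls, and

$$\log R_T(L\mathbf e_1)+\log R_T(L\mathbf e_2)\ge0.9\,T\log(1+\beta/2)+0.1\,T\log(1-\beta/2)\ge0.29\,\beta T.$$

Consequently, $\mathrm{Reg}_T\ge0.145\,\beta T-\gamma T\ge\beta T/25$. ∎
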